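# ZERO CLASSIFICATION ERROR FROM FINITELY MANY TRAINING CURVES IN GAUSSIAN AND GAUSSIAN-COPULA MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Perfect classification of functional data usually means that the error vanishes as the training sample grows. We ask when it equals zero for a finite sample of fully observed, noise-free curves. Consider two unknown Gaussian processes whose covariance operators are within constant factors of a known operator with regularly decaying eigenvalues. Suppose that their first $J$ pooled principal component scores have squared separations, in mean and in covariance, of at least prescribed nondecreasing orders $\alpha_J,\beta_J=O(J)$. If $\sum_J(\alpha_J^2/J^2+\beta_J^2/J^3)$ diverges, an explicit classifier has zero error with three training curves, and two are not enough. If it converges, the minimax error is $1/2$ at every sample size. The same series settles the question when the scores in a known basis have arbitrary continuous marginals and well-conditioned Gaussian copulas, and there five curves suffice. For Gaussian groups with equal means, comparable covariances, polynomial eigenvalue decay, and linearly growing separation, we also find the exact smoothness that unknown eigenfunctions must have.

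## 1. Introduction

Two populations of curves can often be told apart without error, even though the distributions of any finite set of their scores overlap. Delaigle and Hall (2012) established this for linear classifiers, and Berrendero et al. (2018) traced it to the Feldman–Hájek dichotomy. Cuesta-Albertos and Dutta (2016) and Torrecilla et al. (2020) studied unequal covariances. Dai et al. (2017) treated non-Gaussian groups with common eigenfunctions and independent scores. Huang and Ruppert (2019) let the eigenfunctions differ, projecting on pooled principal components (PCs) and joining the scores by a copula. For Gaussian groups, their criterion for a vanishing Bayes error is $M_J+D_J\to\infty$, where $M_J$ and $D_J$ measure the separation of the first $J$ scores in mean and in covariance.

However, such criteria describe a classifier that knows both distributions. For trained classifiers, attention has centered on rates of convergence in the sample size (Wakayama and Imaizumi (2021); for a positive Bayes error, Wang et al. (2021)). Yet each training curve is itself infinite-dimensional. One Brownian path reveals its variance exactly (Baxter (1956)), so Brownian motions with different variances need no large sample. It is natural to ask whether anything similar holds when the means, eigenvalues, eigenfunctions, and score distributions are unknown.

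We show that it does, and we identify the boundary. When the covariances are comparable to a known regular operator, the finite-sample counterpart of the Feldman–Hájek condition is

$$
\sum_{J\ge1}\Big(\frac{M_J^2}{J^2}+\frac{D_J^2}{J^3}\Big)=\infty ,\tag{1.1}
$$

understood as a condition on prescribed lower bounds for $M_J$ and $D_J$. Then either three training curves give zero error, or no finite number does. An analogous result holds for well-conditioned Gaussian copulas in a known basis, using only ranks.

Some prior knowledge is indispensable. No Gaussian pair with injective covariances can be learned exactly if its eigenfunctions are wholly unknown. Smoothness can be enough, though. Suppose the means are equal, the covariances are comparable, $D_J$ grows linearly, and the pooled eigenvalues are of order $j^{-a}$. Then eigenfunctions with $s$th Sobolev norm $O(j^s)$ permit zero error if and only if $s\ge a-1/2$.

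The closest earlier work concerns vectors of growing dimension $p$ with a fixed sample size (Hall et al. (2005); Chan and Hall (2009); Ingster et al. (2009)). The threshold $\sqrt p$ for a squared mean difference is known there, and the first term of (1.1) is its exact series form. The second term depends on the ordering of frequencies. In the least favorable case, an octave of any dimension supplies only bounded evidence about covariances (compare Cai and Ma (2013)), and certainty comes from having infinitely many octaves. Our statistics adapt the two-sample ideas of Lehmann (1951) and Li and Chen (2012). Bleakley and Ramdas (2026) study the different goal of beating chance with one example per class.

Section 2 defines the model and the classifiers, and Section 3 compares several scenarios. Section 4 states the theorems, and Section 5 discusses their limits. All proofs are in the Supplementary Materials.

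## 2. Model Setup & Finite-Sample Classifiers

### 2.1 Methodology

Group $k=0,1$ has law $P_k$ on $\mathcal L^2(\mathcal T)$. We observe $n_k$ training curves from $P_k$ and a new curve $X$ from $P_Y$, where $P(Y=1)=1/2$. These $N=n_0+n_1+1$ curves are independent, and are observed completely and without noise. A classifier $q$ is a Borel function of them with values in $\{0,1\}$. For a class $\mathcal P$ of pairs, let

$$
R_{n_0,n_1}(\mathcal P)=\inf_q\sup_{(P_0,P_1)\in\mathcal P}P(q\ne Y).
$$

We call $\mathcal P$ *exactly learnable* from $(n_0,n_1)$ curves if one classifier has $P(q\neq Y)=0$ throughout $\mathcal P$.

Fix a known orthonormal basis $\psi_1,\psi_2,\dots$. Its $m$th *octave* is the index set $I_m=\{j:2^{m-1}<j\le2^m\}$. We write $x_J\gtrsim y_J$ if $x_J\ge cy_J$ for all large $J$, where $c>0$ may depend on the pair.

For Gaussian groups $N(\mu_k,G_k)$, put $\mu=\mu_1-\mu_0$, $H=G_1-G_0$, and $G=(G_0+G_1)/2$. Let $(\lambda_j,\phi_j)$ be the ordered eigenpairs of $G$, with any one choice in case of ties. Let $\vec\mu_J$ and $\mathbf R_k$ be the mean difference and the covariance matrices of the scores on $\phi_1,\dots,\phi_J$. Define

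$$
M_J=\|\mathbf R_0^{-1/2}\vec\mu_J\|^2,\qquad D_J=\|\mathbf R_1^{-1/2}(\mathbf R_0-\mathbf R_1)\mathbf R_1^{-1/2}\|_{HS}^2 .
$$

These are the quantities in Theorem 2 of Huang and Ruppert (2019), except that we omit the rank-one between-group term from $G$.

A *profile* is a nonnegative, nondecreasing sequence that is $O(J)$. Profiles $\alpha$ and $\beta$ will serve as lower bounds on the separation. Put

$$
S(\alpha,\beta)=\sum_{J\ge1}\Big(\frac{\alpha_J^2}{J^2}+\frac{\beta_J^2}{J^3}\Big),\qquad u_m=2^{-m/2}\alpha_{2^m},\qquad v_m=2^{-m}\beta_{2^m}\quad(m\ge1).
$$

By monotonicity, $S(\alpha,\beta)=\infty$ if and only if $u\notin\ell^2$ or $v\notin\ell^2$.

### 2.2 Combining Evidence Across Scales

Let $t_m\ge0$ with $\sum t_m^2=\infty$, and let $m(r)$ be the least integer such that $\sum_{m\le m(r)}t_m^2\ge r^4$. For a sequence of statistics $h=(h_m)$, set

$$
V_r=\sum_{m\le m(r)}t_mh_m\Big/\Big(\sum_{m\le m(r)}t_m^2\Big)^{1/2}.
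$$

We say that $h$ *drifts along* $t$ if $V_r>r$ for infinitely many integers $r$.

### 2.3 A Classifier with Three Training Curves

Take $X_1,X_2$ from group 0 and $X_3$ from group 1. For bounded positive operators $W_m$, define

$$
p_m=\langle X_1-X_3,W_m(X_2-X)\rangle,\quad p'_m=\langle X_1-X_2,W_m(X_3-X)\rangle,\quad h_m=p_m^2-p_m'^2.\tag{2.1}
$$

Both $p_m$ and $h_m$ have mean zero when $Y=0$. When $Y=1$, their means measure the differences in mean and in covariance.

Let $\Lambda=\sum_j\ell_j\psi_j\otimes\psi_j$ be a known reference operator with

$$
\ell_1\ge\ell_2\ge\dots>0,\qquad \sum_{j>J}\ell_j=O(J\ell_J).\tag{2.2}
$$

This allows $\ell_j=j^{-a}$ with $a>1$, as well as exponential decay. Take $W_m=2^{-m/2}(\Lambda+\ell_{2^m}I)^{-1}$, and call $f$ *rough* if $\sup_m2^{-m/2}\langle f,W_mf\rangle=\infty$. When $S(\alpha,\beta)=\infty$, the classifier is as follows.

i) If $X_1-X_3$ is rough, choose group 1 exactly when $X_1-X$ is rough.

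ii) Otherwise, if $u\notin\ell^2$, choose group 1 exactly when $p$ drifts along $u$. If $u\in\ell^2$, do so exactly when $h$ drifts along $v$.

### 2.4 A Rank Classifier for Copula Models

Let $F_{jk}$ be the distribution function of the score $\langle X,\psi_j\rangle$ in group $k$, and let $\mathbf\Omega_k$ be the copula correlation matrix. We measure separation by

$$
\omega_j^2=\int(F_{j1}-F_{j0})^2dF_{j0},\qquad A_J=\sum_{j\le J}\omega_j^2,\qquad B_J=\sum_{j,l\le J}(\mathbf\Omega_1^{jl}-\mathbf\Omega_0^{jl})^2 .
$$

Let $\chi_j$ indicate that the $j$th scores of $X_1$ and $X_2$ are the two smallest or the two largest among those of $X_1,X_2,X_3,X$. Put

$$
g_m=2^{-m/2}\sum_{j\le2^m}(\chi_j-1/3).
$$

Take two more curves $X_4,X_5$ from group 0. Let $\xi,\xi',\zeta,\zeta'$ be the sequences of signs of the scores of $X-X_1$, $X_2-X_1$, $X_3-X_4$, and $X_5-X_4$, respectively. With $[\xi,\zeta]_m=2^{-m/2}\sum_{j\le2^m}\xi_j\zeta_j$, put

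$$
k_m=[\xi,\zeta]_m^2-[\xi,\zeta']_m^2-[\xi',\zeta]_m^2+[\xi',\zeta']_m^2 .
$$

Suppose $S(\alpha,\beta)=\infty$. If $u\notin\ell^2$, choose group 1 exactly when $g$ drifts along $u$. Otherwise, choose group 1 exactly when $k$ drifts along $v$ or $g_m>m$ infinitely often.

## 3. Comparison of Scenarios

Table 1 specializes Theorems 2 and 4 below to separations that grow like a power of $J$.

| Difference between the groups | Assumption | Exactly learnable if and only if | Curves that suffice |
|---|---|---|---|
| Means, $M_J\gtrsim J^\gamma$ | 1 | $\gamma\ge1/2$ | 3 |
| Covariances, $D_J\gtrsim J^\gamma$ | 1 | $\gamma=1$ | 3 |
| Marginals, $A_J\gtrsim J^\gamma$ | 3 | $\gamma\ge1/2$ | 3 |
| Copulas, $B_J\gtrsim J^\gamma$ | 3 | $\gamma=1$ | 5 |

*Table 1. Thresholds for $0<\gamma\le1$. In the first two rows, the Bayes error is zero for every such $\gamma$.*

– *Difference in means.* For Brownian noise and a mean difference with Karhunen–Loève coefficients of order $j^{-b}$, the Bayes error is zero when $b\le3/2$. Three curves attain it when $b\le5/4$.

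– *Rotated eigenfunctions.* Let the means be equal, with $\ell_j=j^{-a}$, $G_0=\Lambda$, and $G_1=U\Lambda U^*$. In each octave, let $U$ turn disjoint pairs of basis functions through a fixed angle in $(0,\pi)$. Suppose these pairs fill a fixed fraction of the octave and have eigenvalue ratios bounded away from one. The groups have the same eigenvalues, but $D_J\gtrsim J$. Three curves therefore give zero error, with no knowledge of the pairs or the angle.

– *Common eigenfunctions.* Under Assumption 1, suppose that $\phi_j=\psi_j$ are eigenfunctions of two centered groups. Then $A_J\asymp D_J$, so $D_J\gtrsim\sqrt J$ suffices. With unequal eigenfunctions, no power of $J$ below the first suffices, even when the pooled eigenfunctions are known.

## 4. Theoretical Properties

### 4.1 When the eigenfunctions are wholly unknown

**Theorem 1.** *Let $P_0,P_1$ be Gaussian with injective covariance operators, and let $n_0,n_1$ be finite.*

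*a) A classifier has positive error if, given the training curves, it uses $X$ only through $\|X\|$ and finitely many inner products.*

*b) The class of all images of $(P_0,P_1)$ under a common linear isometry of $\mathcal L^2(\mathcal T)$ into itself has $R_{n_0,n_1}>0$.*

Part a) covers every rule built on finitely many PC or partial least squares scores. Part b) covers arbitrary classifiers, even those that know all eigenvalues and all inner products among the means and eigenfunctions.

### 4.2 When $X$ is a Gaussian process in both groups

**Assumption 1.** *Both groups are Gaussian, and $\tau^{-1}\Lambda\preceq G_k\preceq\tau\Lambda$ for some unknown $\tau\ge1$, where $\Lambda$ is known and satisfies (2.2).*

Equivalently, both reproducing kernel Hilbert spaces coincide, as sets, with that of $\Lambda$. The means are arbitrary, and no eigenvalue gaps are needed. Let $\mathcal G(\alpha,\beta)$ be the class of pairs that satisfy Assumption 1 with $M_J\gtrsim\alpha_J$ and $D_J\gtrsim\beta_J$.

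**Theorem 2.** *Let $\alpha$ and $\beta$ be profiles.*

*a) If $S(\alpha,\beta)=\infty$, the three-curve classifier of Section 2.3 has zero error on $\mathcal G(\alpha,\beta)$.*

*b) If $S(\alpha,\beta)<\infty$, then $R_{n_0,n_1}\{\mathcal G(\alpha,\beta)\}=1/2$ for all $n_0,n_1$. This holds even on the subclass with $G=\Lambda$.*

*c) If $n_0+n_1\le2$ or $n_0n_1=0$, then $R_{n_0,n_1}\{\mathcal G(\alpha,\beta)\}\ge1/4$.*

The value $1/2$ in b) reflects that the separation may begin at a late index. The proof also shows that the error stays positive when that index is large but fixed.

The classifier depends on the profiles. This dependence can be reduced, but not removed.

**Proposition 1.** *Any countable union of classes $\mathcal G(\alpha,\beta)$ with $S(\alpha,\beta)=\infty$ is exactly learnable from $(2,1)$ curves. The union of all such classes has $R_{n_0,n_1}=1/2$ for all $n_0,n_1$.*

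For instance, under Assumption 1, a single rule has zero error whenever $M_J\gtrsim\sqrt{J/\log J}$ or $D_J\gtrsim J/\sqrt{\log J}$.

We next replace Assumption 1 by smoothness of the eigenfunctions. Let $\|f\|_s^2=\sum_ll^{2s}\langle f,\psi_l\rangle^2$. For the Fourier basis, this is a squared periodic Sobolev norm.

**Assumption 2.** *The groups are Gaussian with equal means, and $\tau^{-1}G_0\preceq G_1\preceq\tau G_0$ for some $\tau$. In addition, $\lambda_j\asymp j^{-a}$, $\|\phi_j\|_s=O(j^s)$, and $D_J\gtrsim J$.*

**Theorem 3.** *Fix $a>1$ and $s\ge0$, and consider all pairs that satisfy Assumption 2. If $s\ge a-1/2$, this class is exactly learnable from $(2,1)$ curves. If $s<a-1/2$, it has $R_{n_0,n_1}=1/2$ for all $n_0,n_1$.*

Below the threshold, a few components of large variance can oscillate fast enough to mask the evidence in every octave.

### 4.3 When $X$ is a non-Gaussian process

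**Assumption 3.** *In each group, the scores on $\psi_1,\psi_2,\dots$ have continuous marginals and a Gaussian copula, with $\tau^{-1}I\preceq\mathbf\Omega_k\preceq\tau I$ for some unknown $\tau$.*

No moments, densities, or sparsity are required. Let $\mathcal C(\alpha,\beta)$ be the class of pairs that satisfy Assumption 3 with $A_J\gtrsim\alpha_J$ and $B_J\gtrsim\beta_J$.

**Theorem 4.** *Let $\alpha$ and $\beta$ be profiles.*

*a) If $S(\alpha,\beta)=\infty$, the rank classifier of Section 2.4 has zero error on $\mathcal C(\alpha,\beta)$ with $(4,1)$ curves. If $S(\alpha,0)=\infty$, it needs only $(2,1)$ curves.*

*b) If $S(\alpha,\beta)<\infty$, then $R_{n_0,n_1}\{\mathcal C(\alpha,\beta)\}=1/2$ for all $n_0,n_1$. This holds even if each row of $\mathbf\Omega_k^{-1}$ has at most two nonzero entries.*

## 5. Discussion

### 5.1 Remarks

Zero error does not depend on the class probabilities. It also extends to several groups, provided each pair lies in the relevant class and each group supplies enough curves for the pairwise rules. Almost surely, the true group is the only one that wins all of its comparisons.

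Our results concern what is possible in principle. The rules use arbitrarily high frequencies, and evidence about covariances accumulates slowly. We do not propose them as replacements for existing classifiers on coarse, noisy grids.

### 5.2 Future Work

We have not determined whether three or four curves suffice when only the copulas differ. Our proofs also do not cover $t$-copulas, where a random scale shared by all scores of a curve invalidates the variance bounds below.

## Supplementary Materials

In the upper bounds, expectations are conditional on $Y$, and the constants $c,C$ may depend on the pair. In the lower bounds, they may depend on $N$. We use two standard Gaussian facts (Janson (1997); Bogachev (1998)):

- A continuous polynomial $f$ of a Gaussian element with covariance $\Sigma$ has $\operatorname{var}f\le E\langle\nabla f,\Sigma\nabla f\rangle$ (the Poincaré inequality).
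- If $f$ has degree at most two, then $\|f\|_{L^4}\le3\|f\|_{L^2}$.

For lower bounds, we draw the pair at random from the class. If $\mathbb P_y$ is the resulting law of all $N$ curves given $Y=y$, then

$$
R_{n_0,n_1}\ge\{1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\}/2 .
$$

A constant classifier shows that $R_{n_0,n_1}\le1/2$.

We also use the following *Gram reduction*. For a Haar orthogonal matrix $O$, the law of $(Oy_1,\dots,Oy_N)$ depends on fixed vectors $y_i$ only through their Gram matrix. Hence, if blocks of coordinates receive independent Haar rotations, it suffices to bound the total variation between the laws of the blockwise Gram matrices.

### S1. Three Lemmas

**Lemma 1.** *Suppose that $Eh_m\ge0$ and that, for all finitely supported $w\ge0$,*

$$
\operatorname{var}\Big(\sum_mw_mh_m\Big)\le C\sum_mw_m^2(1+Eh_m).\tag{S1}
$$

*If every $Eh_m=0$, then $h$ drifts along $t$ with probability zero. If $Eh_m\ge ct_m-\epsilon_m$ with $\epsilon\in\ell^2$, it does so with probability one.*

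*Proof.* The weights in $V_r$ have unit norm, so $w_m^2\le w_m$ and $\operatorname{var}V_r\le C(1+EV_r)$. In the first case, $P(V_r>r)\le C/r^2$, and the Borel–Cantelli lemma applies. In the second, $EV_r\ge cr^2-\|\epsilon\|_{\ell^2}$. Chebyshev's inequality gives $P(V_r>r)\to1$, so these events occur infinitely often almost surely. ∎

**Lemma 2.** *Let the groups be Gaussian, and put $\theta_m=\langle\mu,W_m\mu\rangle$ and $\eta_m=\operatorname{tr}(W_mHW_mH)$. In (2.1), $Ep_m=Eh_m=0$ if $Y=0$. If $Y=1$, then $Ep_m=\theta_m$ and $Eh_m\ge\eta_m+\theta_m^2$.*

*Suppose also that $G_0,G_1\preceq C\Sigma$, and that every difference $Z$ of two of the four curves satisfies*

$$
\|\langle Z,W_m\Sigma W_{m'}Z\rangle\|_{L^2}\le C2^{-|m-m'|/4}.\tag{S2}
$$

*Then both $p$ and $h$ satisfy (S1), under either label.*

*Proof.* If $Y=0$, then $X_2-X$ is centered, and exchanging $X_1$ with $X$ turns $p_m$ into $p'_m$. If $Y=1$, independence gives $Ep_m=\theta_m$ and

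$$
Ep_m^2=\operatorname{tr}[\{W_m(G_0+G_1+\mu\otimes\mu)\}^2],\qquad Ep_m'^2=4\operatorname{tr}(W_mG_0W_mG_1).
$$

The difference is $\eta_m+\theta_m^2+2\langle W_m\mu,(G_0+G_1)W_m\mu\rangle$.

The gradient of $p_m$ in any one curve is $\pm W_mZ$, for a difference $Z$ that does not depend on $m$. The matrix $(2^{-|m-m'|/4})$ is bounded on $\ell^2$. Thus the Poincaré inequality gives $\operatorname{var}(\sum w_mp_m)\le C\sum w_m^2$, and in particular $\|p_m\|_{L^4}\le C(1+Ep_m)$. Applying it again, with Hölder's inequality,

$$
\operatorname{var}\Big(\sum w_mp_m^2\Big)\le C\sum_{m,m'}w_mw_{m'}\|p_m\|_{L^4}\|p_{m'}\|_{L^4}2^{-|m-m'|/4}\le C\sum w_m^2\{1+(Ep_m)^2\}.
$$

The same argument applies to $p'_m$, whose mean is zero. Finally, $(Ep_m)^2\le Eh_m$. ∎

The next lemma is the known spectral gap bound for the Gaussian Gibbs sampler (see Amit (1996)). We include its short proof.

**Lemma 3.** *If $Z\sim N(0,\mathbf\Omega)$ in $\mathbb R^d$ with $\tau^{-1}I\preceq\mathbf\Omega\preceq\tau I$, then every square integrable $f(Z)$ satisfies $\operatorname{var}f\le\tau^2\sum_iE\operatorname{var}(f\mid Z_{-i})$.*

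*Proof.* Write $Z=\mathbf\Omega^{1/2}z$, and let $\Pi_i$ project onto the line through $\mathbf\Omega^{-1/2}e_i$. Conditioning on $Z_{-i}$ is the same as conditioning on $(I-\Pi_i)z$. On the Wiener chaos of order $r\ge1$, this acts as $(I-\Pi_i)^{\otimes r}$. Now $I-(I-\Pi_i)^{\otimes r}\succeq\Pi_i\otimes I^{\otimes(r-1)}$ and $\sum_i\Pi_i\succeq\tau^{-1}\mathbf\Omega^{-1}\succeq\tau^{-2}I$. Sum over $i$ and $r$. ∎

### S2. Proof of Theorem 1

a) Fix the training curves, and let $\Pi$ project onto the span of the functions used in the inner products. Under either label, $\Pi X$ has an everywhere positive density on this span.

Given $\Pi X$, the curve $X$ is Gaussian with nonzero covariance. It can therefore be written as $X'+zf$, where $f\ne0$ and $z$ is standard normal and independent of $X'$. Given $X'$, the variable $\|X\|^2$ has a positive density on $(\|X'\|^2,\infty)$. So both conditional laws of $\|X\|^2$ given $\Pi X$ have positive densities on a common half-line. The error is thus positive for every training sample.

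b) Consider the $N$ curves before the isometry is applied. Let $\mathbf V$ be the $N\times N$ matrix whose columns hold their first $N$ coordinates. It is invertible almost surely. Let $\mathbf E_L$ be the Gram matrix of their coordinates beyond $L$. By a), the two laws of $(\mathbf V,\mathbf E_N)$ are not singular. Write their total variation distance as $1-3\epsilon$, with $\epsilon>0$.

Put $\mathbf S_0=I$. For $r\ge1$, draw $\mathbf S_r$ independently and uniformly from the symmetric $N\times N$ matrices between $2^{-r}I$ and $2^{1-r}I$. Then $\mathbf S_r$ decreases to zero. Given the curves, $\mathbf V^T\mathbf S_r\mathbf V$ has a density for $r\geq1$.

Translation is continuous in $L^1$, and $\mathbf E_L\to0$. By dominated convergence, we can choose $N=L_0<L_1<\cdots$ with the following property. For $r\ge1$ and under both labels, the expected total variation distance between the conditional laws of

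$$
\mathbf\Gamma_r=\mathbf V^T\mathbf S_r\mathbf V+\mathbf E_{L_r}\quad\text{and}\quad\mathbf V^T\mathbf S_r\mathbf V
$$

is at most $\epsilon2^{-r}$. With independent Haar matrices $O_r$, define

$$
Ux=\bigoplus_{r\ge1}O_r\Big((\mathbf S_{r-1}-\mathbf S_r)^{1/2}(x_1,\dots,x_N)^T,\ x_{L_{r-1}+1},\dots,x_{L_r}\Big).
$$

This is an isometry of the coordinate space $\ell^2$ into itself. Its $r$th block has Gram matrix $\mathbf\Gamma_{r-1}-\mathbf\Gamma_r$.

Under each label, the law of $(\mathbf\Gamma_r)_{r\ge0}$ is within $\epsilon$ of that of $(\mathbf\Gamma_0,(\mathbf V^T\mathbf S_r\mathbf V)_{r\ge1})$. The latter is a randomization of $(\mathbf V,\mathbf E_N)$ that does not involve the label. The Gram reduction now gives $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1-\epsilon$. ∎

### S3. Proofs of Theorem 2 & Proposition 1

#### S3.1 Part a)

By (2.2), $\operatorname{tr}(W_m\Lambda)\le C2^{m/2}$, and clearly $\|W_m\Lambda\|\le2^{-m/2}$. For a centered curve $Z$ from either group, $2^{-m/2}\langle Z,W_mZ\rangle$ therefore has bounded mean and variance $O(2^{-m})$. By Borel–Cantelli, $Z$ is almost surely not rough.

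The functions that are not rough form a linear space. Thus $X_1-X_3$ is rough exactly when $\mu$ is, and in that case step i) is correct almost surely.

Suppose that $\mu$ is not rough, so that $\theta_m\le C2^{m/2}$. For $m\le m'$, we have $0\preceq W_m\Lambda W_{m'}\preceq2^{-m'/2}W_m$. Every difference $Z$ of two curves satisfies

$$
\|\langle Z,W_mZ\rangle\|_{L^2}\le C\{\theta_m+\operatorname{tr}(W_m\Lambda)\}\le C2^{m/2}.
$$

Hence (S2) holds with $\Sigma=\Lambda$.

It remains to bound $\theta_m$ and $\eta_m$ from below. Let $J=2^m$, and let $\Phi:\mathbb R^J\to\mathcal L^2(\mathcal T)$ have columns $\phi_1,\dots,\phi_J$. The min–max principle gives $\lambda_J\ge\ell_J/\tau$. So, for $f$ in the range of $\Phi$,

$$
\langle f,(\Lambda+\ell_JI)f\rangle\le2\tau\langle f,Gf\rangle\le2\tau^3\langle f,G_kf\rangle .
$$

Thus $\mathbf B_k=(\Lambda+\ell_JI)^{1/2}\Phi\mathbf R_k^{-1/2}$ has $\|\mathbf B_k\|^2\le2\tau^3$, and

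$$
M_J=\sqrt J\,\|\mathbf B_0^*W_m^{1/2}\mu\|^2\le2\tau^3\sqrt J\,\theta_m,\qquad
D_J=J\|\mathbf B_1^*W_m^{1/2}HW_m^{1/2}\mathbf B_1\|_{HS}^2\le4\tau^6J\eta_m .
$$

Therefore $\theta_m\gtrsim u_m$ and $\eta_m\gtrsim v_m$. By Lemmas 1 and 2, step ii) is correct almost surely. ∎

#### S3.2 Part b)

We use the second moment method, with a cycle calculation of the kind used for correlated databases (Elimelech and Huleihel (2023)).

For $m\ge m_0$, choose disjoint subsets $I_m^1,I_m^2,I_m^3$ of $I_m$, each of size $d=2^{m-3}$. Put $b_m^2=\alpha_{2^{m+1}}/d$ and $\delta_m^2=\beta_{2^{m+1}}/d$. Then

$$
db_m^4=16u_{m+1}^2,\qquad\delta_m^2=16v_{m+1}.
$$

Since $u,v\in\ell^2$, we have $b_m\le1$ and $\delta_m\le1/2$ once $m_0$ is large.

Draw independent fair signs $\varepsilon_j$ and uniform $d\times d$ signed permutation matrices $U_m$. In group $k$, let the standardized scores $\ell_j^{-1/2}\langle X,\psi_j\rangle$ be jointly Gaussian with unit variances. Give them means $(2k-1)\varepsilon_jb_m$ on $I_m^1$, and cross-covariance $(2k-1)\delta_mU_m$ between $I_m^2$ and $I_m^3$. All other means and correlations are zero.

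Then $G=\Lambda$, and Assumption 1 holds with $\tau=2$. For $2^m\le J<2^{m+1}$, we have $M_J\ge4db_m^2\ge\alpha_J$ and $D_J\ge4d\delta_m^2\ge\beta_J$.

Let $\mathbb Q=N(0,\Lambda)^{\otimes N}$. Each $\mathbb P_y$ factorizes over the coordinates in the sets $I_m^1$ and over the blocks $I_m^2\cup I_m^3$. For a coordinate in $I_m^1$, the second moment of the likelihood ratio under $\mathbb Q$ is $\cosh(Nb_m^2)\le\exp(N^2b_m^4/2)$.

For symmetric matrices $\Gamma,\Gamma'$ of norm below one, the densities of $N(0,I+\Gamma)$ and $N(0,I+\Gamma')$ relative to $N(0,I)$ have inner product $\det(I-\Gamma\Gamma')^{-1/2}$. The second moment for $I_m^2\cup I_m^3$ is therefore

$$
E\det(I-\delta_m^2U_mU_m'^{\,T})^{-N},
$$

where $U_m'$ is an independent copy of $U_m$. The product $U_mU_m'^{\,T}$ is again a uniform signed permutation. A cycle of length $i$ contributes a factor $1\pm\delta_m^{2i}$ to the determinant, with independent fair signs for different cycles. Put

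$$
c_i=\tfrac12\{(1-\delta_m^{2i})^{-N}+(1+\delta_m^{2i})^{-N}\}\in[1,\,1+C\delta_m^{4i}].
$$

By the cycle index formula, the second moment is the coefficient of $x^d$ in

$$
\exp\Big(\sum_i\frac{c_ix^i}{i}\Big)=\frac1{1-x}\exp\Big(\sum_i\frac{(c_i-1)x^i}{i}\Big).
$$

The last exponential has nonnegative coefficients. So this coefficient is at most $\exp\{\sum_i(c_i-1)/i\}\le\exp(C\delta_m^4)$, whatever the value of $d$.

The partial products of the likelihood ratios thus form an $L^2$-bounded martingale, and

$$
1+\chi^2(\mathbb P_y,\mathbb Q)\le\exp\Big\{C\sum_{m>m_0}(u_m^2+v_m^2)\Big\},\qquad y=0,1 .
$$

Letting $m_0\to\infty$ proves b). For fixed $m_0$, the factors are equivalent and have summable $\chi^2$ divergences. Kakutani's (1948) theorem then makes $\mathbb P_0$ and $\mathbb P_1$ equivalent, so the error is still positive. ∎

#### S3.3 Part c)

Let $P=N(0,\Lambda)$ and $P_\nu=N(\nu,\Lambda/2)$, with $\nu\sim N(0,\Lambda/2)$. By the strong law, both $(P,P_\nu)$ and $(P_\nu,P)$ almost surely have $M_J\asymp D_J\asymp J$, so both belong to the class. Averaged over $\nu$, a single curve from $P_\nu$ has law $P$.

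If $n_1=0$, the pair $(P,P_\nu)$ gives the data the law $P^{\otimes N}$ under both labels. The case $n_0=0$ is symmetric.

If $n_0=n_1=1$, the data have law $P^{\otimes3}$ under $(P,P_\nu)$ with $Y=0$, and also under $(P_\nu,P)$ with $Y=1$. These two conditional errors sum to one, so the worst-case error is at least $1/4$. ∎

#### S3.4 Proposition 1

For a countable union, modify step ii) to choose group 1 if any of the corresponding drifts occurs. By S3.1, almost surely none occurs when $Y=0$, and the one for the true class occurs when $Y=1$.

For the full union, use S3.2 with $b_m=0$. Independently for each $m\ge m_0$, set $\delta_m=1/2$ with probability $1/m$, and $\delta_m=0$ otherwise. Almost surely, infinitely many octaves are active.

Let $\beta_J$ be the largest $2^m\le J$ with $m$ active, or zero if there is none. Then $D_J\gtrsim\beta_J$ and $S(0,\beta)=\infty$. However, octave $m$ now has $\chi^2$ divergence at most $C/m^2$. Hence $\chi^2(\mathbb P_y,\mathbb Q)\to0$ as $m_0\to\infty$. ∎

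### S4. Proof of Theorem 3

#### S4.1 The case $s\ge a-1/2$

Put $\rho=a-1/2$. By Hölder's inequality, $\|\phi_j\|_\rho\le\|\phi_j\|_s^{\rho/s}\le Cj^\rho$. Let $Q_L$ project onto the span of $\{\psi_l:l>L\}$, and define

$$
T_J=\sum_l\min(l,J)^\rho\,\psi_l\otimes\psi_l,\qquad W_m=2^{-m/2}T_{J_m},\qquad J_m=2^{2^m}.
$$

With these operators in (2.1), choose group 1 exactly when $h$ drifts along $(1,1,\dots)$. By Lemmas 1 and 2, it suffices to verify (S2) with $\Sigma=G$ and to show that $\eta_m\gtrsim1$.

*Verification of (S2).* For $J\ge2$,

$$
\|T_JG\|_{HS}^2=\sum_j\lambda_j^2\|T_J\phi_j\|^2\le C\sum_jj^{-2a}\min(j,J)^{2\rho}\le C\log J .
$$

In particular, $\|Q_LG\|_{HS}^2\le CL^{-2\rho}\log L$. For $J'\ge J$, we have $T_{J'}\preceq T_J+C\sum_{i\ge0}(2^iJ)^\rho Q_{2^iJ}$. Hence

$$
\operatorname{tr}(T_JGT_{J'}G)\le\|T_JG\|_{HS}^2+CJ^\rho\sum_{i\ge0}(2^iJ)^\rho\|Q_{2^iJ}G\|_{HS}^2\le C\log J .
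$$

So $K_m=G^{1/2}W_mG^{1/2}$ satisfies $\operatorname{tr}(K_mK_{m'})\le C2^{-|m-m'|/2}$. Hölder's inequality for Schatten norms, with exponents $4,2,4$, bounds the trace norm:

$$
\|K_mK_{m'}\|_{\rm tr}\le\|K_m\|_{HS}^{1/2}\,\|K_m^{1/2}K_{m'}^{1/2}\|_{HS}\,\|K_{m'}\|_{HS}^{1/2}\le C2^{-|m-m'|/4}.
$$

Each difference $Z$ is centered Gaussian with covariance $\Sigma_Z\preceq4G$. The left side of (S2) is therefore at most

$$
\sqrt3\,\|\Sigma_Z^{1/2}W_mGW_{m'}\Sigma_Z^{1/2}\|_{\rm tr}\le4\sqrt3\,\|K_mK_{m'}\|_{\rm tr},
$$

which proves (S2).

*Lower bound on $\eta_m$.* Let $\Gamma$ be the $d\times d$ matrix with entries $\langle\phi_j,H\phi_l\rangle/\sqrt{\lambda_j\lambda_l}$. Then $\|\Gamma\|\le2$. Since $G_1$ is comparable to $G$, we also have $\|\Gamma\|_{HS}^2\ge cD_d\ge c_1d$ for large $d$.

Replacing $H$ by $Q_LHQ_L$ changes $\Gamma$ by a matrix of rank at most $2L$. The Eckart–Young theorem gives

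$$
\lambda_d^{-2}\|Q_LHQ_L\|_{HS}^2\ge c_1d-8L .
$$

Taking $d=\lceil16L/c_1\rceil$ shows that $\|Q_LHQ_L\|_{HS}^2\gtrsim L^{-2\rho}$. Consequently,

$$
\operatorname{tr}(T_JHT_JH)\ge\sum_{l,l'}\min(l,l',J)^{2\rho}\langle\psi_l,H\psi_{l'}\rangle^2\ge c\sum_{i:\,2^i\le J}2^{2\rho i}\|Q_{2^i}HQ_{2^i}\|_{HS}^2\gtrsim\log J .
$$

At $J=J_m$, this gives $\eta_m\gtrsim1$.

#### S4.2 The case $s<a-1/2$

Choose $\kappa$ with $2s/(2s+1)<\kappa<(2a-1)/(2a)$. Both groups will be centered, with independent octaves. For $m<m_0$, give both groups covariance $2^{-am}I$ on octave $m$.

For $m\ge m_0$, draw an independent Haar basis of the octave, and make both covariances diagonal in it:

- The first $2N$ vectors, called *masks*, have variance $2^{-a\lceil\kappa m\rceil}$ in both groups.
- Half of the others have variance $\frac12 2^{-am}$ in group 0 and $\frac32 2^{-am}$ in group 1.
- On the remaining half, these two variances are exchanged.

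We check Assumption 2. The eigenvalue $2^{-ai}$ of $G$ has multiplicity $d_i=2^{i-1}+O(1)$, so $\lambda_j\asymp j^{-a}$. For $i\ge m_0$, all but $O(1)$ of the variance ratios in its eigenspace are $3$ or $1/3$, so $D_J\gtrsim J$.

This eigenspace is spanned by vectors in octave $i$ and by $O(1)$ masks from octaves $m\le i/\kappa$. Mix these vectors by the discrete cosine matrix, whose entries are at most $\sqrt{2/d_i}$ in absolute value. Each resulting eigenfunction satisfies

$$
\|\phi\|_s\le2^{si}+C2^{-i/2}2^{si/\kappa}\le C2^{si},
$$

as required.

In octave $m\ge m_0$, the Gram matrix of the $N$ curves is

$$
2^{-a\lceil\kappa m\rceil}\mathbf W+2^{-am}(2^{m-1}-2N)I+\mathbf E .
$$

Here $\mathbf W$ is standard Wishart with $2N$ degrees of freedom. The matrix $\mathbf E$ is independent of $\mathbf W$ and satisfies $E\|\mathbf E\|_{HS}\le C2^{-am+m/2}$. Only its law depends on the label.

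The density of $\mathbf W$ is log-concave, and hence of bounded variation. A shift by $x$ therefore changes its law by at most $C\|x\|_{HS}$ in total variation. By the Gram reduction,

$$
\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le C\sum_{m\ge m_0}2^{-(a-1/2-a\kappa)m},
$$

which tends to zero as $m_0\to\infty$. ∎

### S5. Proof of Theorem 4

Throughout, $J=2^m$, and sign sequences are truncated to their first $J$ entries.

*Means.* Split the four $j$th scores into a lower and an upper pair. If $Y=0$, the partner of $X_3$ is equally likely to be $X_1$, $X_2$, or $X$, so $E\chi_j=1/3$. If $Y=1$, we have Lehmann's identity

$$
E\chi_j=2\int\{F_{j0}(1-F_{j1})^2+(1-F_{j0})F_{j1}^2\}\,dF_{j0}=\tfrac13+2\omega_j^2 .
$$

Next, $k_m=J^{-1}\langle\xi\xi^T-\xi'\xi'^T,\zeta\zeta^T-\zeta'\zeta'^T\rangle_{HS}$, and the two arguments are independent. The first is centered if $Y=0$, and they have the same law if $Y=1$. Thus $Eg_m=Ek_m=0$ when $Y=0$. When $Y=1$,

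$$
Eg_m=2A_J/\sqrt J,\qquad Ek_m=J^{-1}\|ee^T+\Xi\|_{HS}^2,\tag{S3}
$$

where $e=E\xi$ and $\Xi=\operatorname{cov}\xi-\operatorname{cov}\xi'$.

*Variances.* Apply Lemma 3 to the latent Gaussian scores of the six curves. For any finitely supported sequence $y$,

$$
\sum_j\Big(\sum_{m:\,2^m\ge j}2^{-m/2}y_m\Big)^2=\sum_{m,m'}2^{-|m-m'|/2}y_my_{m'}\le6\sum_my_m^2.\tag{S4}
$$

Resampling one latent score with index $j$ affects only statistics with $2^m\ge j$. It changes $g_m$ and each bracket by at most $2^{1-m/2}$. Hence $g$ satisfies (S1), and $g_m$ and the brackets have bounded variances. Lemma 3 likewise shows that $\operatorname{cov}\xi$ and $\operatorname{cov}\xi'$ have bounded operator norms.

The same resampling changes $[\xi,\zeta]_m^2$ by at most $C2^{-m/2}(1+|[\xi,\zeta]_m|)$. By (S4),

$$
\operatorname{var}\Big(\sum w_m[\xi,\zeta]_m^2\Big)\le C\sum w_m^2\{1+(E[\xi,\zeta]_m)^2\},
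$$

and similarly for the other three brackets.

The only bracket that can have a nonzero mean is $[\xi,\zeta]_m$ under $Y=1$. Since $\|\Xi\|_{HS}\le C\sqrt J$, (S3) bounds that mean by

$$
\|e\|^2/\sqrt J\le\sqrt{Ek_m}+C .
$$

So $k$ also satisfies (S1).

*Lower bound on $Ek_m$.* Let $Y=1$, and let $x_j$ and $x_{1j}$ be the scores of $X$ and $X_1$. Almost surely, $\xi_j=\operatorname{sign}\{F_{j1}(x_j)-F_{j1}(x_{1j})\}$. Define

$$
\xi_j^\circ=\operatorname{sign}\{F_{j1}(x_j)-F_{j0}(x_{1j})\}.
$$

Because $F_{j1}(x_j)$ is uniform and independent of $x_{1j}$,

$$
P(\xi_j\ne\xi_j^\circ)=\int|F_{j1}-F_{j0}|\,dF_{j0}\le\omega_j .
$$

Lemma 3 bounds $\|\operatorname{cov}\xi^\circ\|$ as well. For any random vectors $x,y$, the Cauchy–Schwarz inequality gives $\|\operatorname{cov}(x,y)\|_{HS}^2\le\|\operatorname{cov}y\|\,E\|x\|^2$. Therefore

$$
\|\operatorname{cov}\xi-\operatorname{cov}\xi^\circ\|_{HS}^2\le C\sum_{j\le J}\omega_j\le C\sqrt{JA_J}.
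$$

The vectors $\xi^\circ$ and $\xi'$ are the signs of centered Gaussian vectors with correlation matrices $(\mathbf\Omega_0+\mathbf\Omega_1)/2$ and $\mathbf\Omega_0$. Their covariances are obtained by applying $(2/\pi)\arcsin$ to each entry. Hence $\|\operatorname{cov}\xi^\circ-\operatorname{cov}\xi'\|_{HS}^2\ge B_J/\pi^2$.

Finally, $\|ee^T+\Xi\|_{HS}^2\ge\|\Xi\|_{HS}^2-\|\Xi\|^2$. Combining these bounds with (S3),

$$
Ek_m\ge\frac{B_J}{2\pi^2J}-C\sqrt{A_J/J}-\frac CJ.\tag{S5}
$$

*Part a).* If $u\notin\ell^2$, Lemma 1 and (S3) show that $g$ drifts along $u$ exactly when $Y=1$, almost surely. This uses only $X_1,X_2,X_3$ and $X$.

Otherwise, $v\notin\ell^2$. Under $Y=0$, Lemma 1 excludes a drift of $k$, and $\sum_mP(g_m>m)<\infty$. So the classifier is correct almost surely.

Under $Y=1$, suppose first that $Eg_m\ge2m$ infinitely often. By Chebyshev's inequality, $g_m>m$ infinitely often almost surely. In the remaining case, $A_J\le m\sqrt J$ for all large $m$. The two negative terms in (S5) are then square summable in $m$, and Lemma 1 shows that $k$ drifts along $v$ almost surely.

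*Part b).* Use the random pairs of S3.2, with $\ell_j=j^{-2}$. They satisfy Assumption 3 with $\tau=2$, and each row of $\mathbf\Omega_k^{-1}$ has at most two nonzero entries. Since $b_m\le1$, we have $\omega_j^2\ge cb_m^2$ on $I_m^1$. For $2^m\le J<2^{m+1}$, it follows that $A_J\ge cdb_m^2\ge c\alpha_J$ and $B_J\ge8d\delta_m^2\ge\beta_J$. The $\chi^2$ bound of S3.2 completes the proof. ∎
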